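\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\proj}{\mathrm{proj}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Hidden convexity of the ultimate ruin probability in spectrally negative L\'evy models, and globally optimal static reinsurance and investment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for L\'evy surplus processes with positive mean and no upward jumps, the mean profit rate times the odds of ultimate ruin is jointly convex in the process and the initial capital.
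Hence the capital required for a given ultimate ruin probability is subadditive within this class, although it is a value-at-risk.
We apply this to static reinsurance and investment with compound Poisson claims of finite mean, a convex reinsurance premium, constant amounts held in geometric Brownian assets, and no interest or inflation.
Among strategies with positive mean profit, the exact ultimate ruin probability is quasi-convex and every local minimum is global.
We characterize the optimal single-line treaty under the mean-variance premium.
For smooth premiums, square-integrable claims and a compact convex set of quota shares and investments, a stochastic projected gradient method reaches the global minimum within expected error $\varepsilon$ in $\mathcal{O}(\varepsilon^{-2})$ steps.
Quasi-convexity can fail for a finite horizon or with upward jumps.
\end{abstract}

\section{Introduction}\label{sec:intro}
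An insurer choosing a reinsurance treaty and an asset allocation wants ruin to be as unlikely as possible.
For a surplus process $U_t$ with initial capital $u$, this may mean minimizing any of
\begin{align}
&\PP\Big(\inf_{t\ge0}U_t<0\Big),\label{eq:ultimate}\\
&\PP\Big(\inf_{0\le t\le T}U_t<0\Big),\label{eq:finite}\\
&\PP(U_T<0).\label{eq:terminal}
\end{align}

If the strategy can be revised continuously, \eqref{eq:ultimate} is minimized by solving a Hamilton--Jacobi--Bellman equation \cite{schmidli}.
For static strategies, the usual practice is to replace \eqref{eq:ultimate} by the Lundberg bound $e^{-Ru}$ and to maximize the adjustment coefficient $R$.
This substitute is well behaved.
Waters \cite{waters} showed that $R$ is unimodal in the quota share and, under further conditions, in the excess of loss retention.
Hald and Schmidli \cite{hald} found the maximizing quota share, and Liang and Guo \cite{liangguo} added investment.
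Guerra and Centeno \cite{guerra} and Liang, Liang and Young \cite{lly} maximized $R$ over all treaties.
However, the method optimizes only a bound, and it requires the retained claims to have exponential moments.
The exact probability \eqref{eq:ultimate} has been minimized numerically over a single retention, for example by Dickson and Waters \cite{dickson}.

Otsuki and Yagishita \cite{oy} proposed attacking the ruin probability itself, over many static variables, with a stochastic projected gradient method.
They treat the terminal criterion \eqref{eq:terminal}.
Their guarantee concerns $\varepsilon$-stationary points, and their bound on the number of gradient samples grows faster than $\varepsilon^{-8}$.
This raises the question whether the direct approach can control ruin along the whole path and find the \emph{best} strategy.
There is reason for doubt, since a shortfall probability is a criterion of value-at-risk type, and such criteria often have non-global local minima.

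We show that for \eqref{eq:ultimate} the answer is yes, in the time-homogeneous model of the adjustment coefficient literature.
The reason is one inequality.
Suppose that two portfolios have mean profit rates $\delta_1,\delta_2>0$ and ultimate ruin probabilities $\psi_1,\psi_2$.
Let $\psi$ be the ruin probability after their cash flows and capital are merged.
If the three surplus processes are L\'evy processes without upward jumps, then
\begin{equation}\label{eq:headline}
(\delta_1+\delta_2)\frac{\psi}{1-\psi}\le\delta_1\frac{\psi_1}{1-\psi_1}+\delta_2\frac{\psi_2}{1-\psi_2}.
\end{equation}
No further condition on the claim distributions, the dependence or the amounts of capital is needed.
Our results are the following.
\begin{itemize}
\item We prove \eqref{eq:headline} (Theorem \ref{thm:main}).
It implies that the smallest capital keeping \eqref{eq:ultimate} below a given level is subadditive for such processes.
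This risk measure was studied by Trufin, Albrecher and Denuit \cite{trufin} and by Delsing et al.\ \cite{delsing}.
The latter authors verify subadditivity for Brownian portfolios.

\item For a convex reinsurance premium, \eqref{eq:ultimate} is quasi-convex on the static strategies with positive mean profit, and all its local minima there are global (Theorem \ref{thm:convex}).
Any number of dependent lines and assets, and arbitrary treaties, are allowed.
In particular, the unimodality found by Waters for the bound holds for the ruin probability itself, for every claim distribution with finite mean (Corollary \ref{cor:waters}; the excess of loss case assumes the expected value principle).

\item We compute the directional derivatives of \eqref{eq:ultimate} and obtain a necessary and sufficient optimality condition.
For one line under the mean-variance premium, it characterizes the best treaty (Theorem \ref{thm:treaty}).
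That treaty cedes a bounded amount per claim, whereas the one maximizing $R$ has no such limit.

\item For quota shares and investments in a compact convex set, with a smooth premium and square-integrable claims, a stochastic projected gradient method converges to a global minimizer of \eqref{eq:ultimate}.
It needs $\mathcal{O}(\varepsilon^{-2})$ gradient samples for expected error $\varepsilon$ (Theorem \ref{thm:sgd}).
\end{itemize}

The proof of \eqref{eq:headline} joins two ideas that have predecessors.
Kumaran, Mandjes and Stolyar \cite{kms} observed that the loss rate of a finite buffer is jointly convex in the buffer size and the service rate.
It is also classical that the loss rate of a dam with compound Poisson input can be expressed through the workload distribution of the infinite dam; see, e.g., \cite{zwart}.
We work with the pathwise counterpart of the loss, the truncated variation of {\L}ochowski \cite{loch}.
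To our knowledge, \eqref{eq:headline} and its consequences for ruin minimization are new.

Section \ref{sec:model} sets up the optimization problem, and Section \ref{sec:convex} proves the convexity results.
Section \ref{sec:grad} treats derivatives and the optimal treaty, and Section \ref{sec:sgd} the algorithm.
Section \ref{sec:examples} shows that neither the infinite horizon nor the absence of upward jumps can be dropped.
Section \ref{sec:conclusion} closes with remarks.

\subsection{Notation and Preliminaries}
We write $z_+=\max\{z,0\}$, $z_-=\max\{-z,0\}$ and $y\wedge z=\min\{y,z\}$.
The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm, and $\proj_\C$ the Euclidean projection onto $\C$.

A \emph{risk process} is a L\'evy process $Y$ with $Y_0=0$, no upward jumps, $\E|Y_1|<\infty$ and $\delta_Y\coloneqq\E[Y_1]>0$.
For $u>0$, its ruin probability and ruin odds are
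\[
\psi_Y(u)\coloneqq\PP\Big(\inf_{t\ge0}(u+Y_t)<0\Big),\qquad O_Y(u)\coloneqq\frac{\psi_Y(u)}{1-\psi_Y(u)}.
\]
We use the Pollaczek--Khinchine formula in the following form \cite[Chapter 8]{kyp}.

\begin{lemma}\label{lem:pk}
If $Y$ is a risk process and $\theta>0$, then $\E[\exp(\theta\inf_{t\ge0}Y_t)]=\delta_Y\theta/\log\E[e^{\theta Y_1}]$.
\end{lemma}

For a c\`adl\`ag function $w$ and $u>0$, the downward truncated variation is
\begin{equation}\label{eq:dtv}
D_T(w,u)\coloneqq\sup_{k}\ \sup_{0\le t_0<\dots<t_k\le T}\ \sum_{i=1}^k\big(w(t_{i-1})-w(t_i)-u\big)_+.
\end{equation}
For $y\in\R$, let $n_T(y)$ be the number of passages of $w$ from strictly above $y$ to strictly below $y-u$ during $[0,T]$.
If we put
\[
\sigma_0=0,\qquad\tau_k=\inf\{t>\sigma_k:w(t)>y\},\qquad\sigma_{k+1}=\inf\{t>\tau_k:w(t)<y-u\},
\]
then $\#\{k\ge1:\sigma_k<T\}\le n_T(y)\le\#\{k\ge1:\sigma_k\le T\}$.
The next lemma is part of \cite[Theorem 1]{loch}.

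\begin{lemma}\label{lem:loch}
For every c\`adl\`ag $w$ and all $u,T>0$, we have $D_T(w,u)=\int_\R n_T(y)\,dy$.
\end{lemma}

\section{Formulation of the ultimate ruin minimization problem}\label{sec:model}
Claim events arrive according to a Poisson process $N_t$ with intensity $\lambda>0$.
The $i$th event causes a vector $X_i\in[0,\infty)^n$ of losses in $n$ lines.
These vectors are independent copies of $X=(X^{(1)},\dots,X^{(n)})$.
We put $\bar X=\sum_jX^{(j)}$ and assume $0<\E[\bar X]<\infty$.
There are $m\ge0$ assets with prices $dS^{(j)}_t=S^{(j)}_t(\mu_j\,dt+dW^{(j)}_t)$, where $W$ is a Brownian motion with covariance matrix $\Sigma$.
The arrivals, the claims and $W$ are independent.

A \emph{static strategy} is a pair $x=(r,a)$.
The treaty $r$ is a measurable map with $0\le r^{(j)}(X)\le X^{(j)}$, giving the loss retained in each line.
The vector $a\in\R^m$ gives the amounts kept in the assets.
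The retained claim is $Z=\sum_jr^{(j)}(X)$, and $Z_i$ is defined in the same way from $X_i$.
For a fixed initial capital $u>0$, the surplus is
\begin{equation}\label{eq:surplus}
U_t(x)=u+Y_t(x),\qquad Y_t(x)=c(r)t+a^\top(\mu t+W_t)-\sum_{i=1}^{N_t}Z_i.
\end{equation}
Here $c(r)$ is the premium rate net of reinsurance.
\emph{We assume throughout that $c$ is real-valued and concave}, that is, the reinsurance premium is convex.
This covers the expected value, variance and standard deviation principles whenever they are finite.
Unlike the model of \cite{oy}, \eqref{eq:surplus} has no inflation, and it fixes the amounts invested rather than the numbers of shares.

Define
\[
\delta(x)\coloneqq c(r)+\mu^\top a-\lambda\E[Z],\qquad v(x)\coloneqq\tfrac12a^\top\Sigma a.
\]
The mean profit rate $\delta$ is concave.
If $\delta(x)\le0$, ruin is certain unless the surplus is constant.
We therefore let $\C$ be a convex set of strategies on which $\delta>0$, and study
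\begin{equation}\label{eq:opt}
\underset{x\in\C}{\text{minimize}}\quad F(x)\coloneqq\PP\Big(\inf_{t\ge0}U_t(x)<0\Big).
\end{equation}

We shall need the classical ladder height representation of $F$.
Fix $x\in\C$ and omit it from the notation.
Let $A$ be a subordinator with drift $v$ and jump intensity $\lambda\PP(Z>y)\,dy$ on $(0,\infty)$.
Thus $\E[e^{-\theta A_s}]=e^{-sh(\theta)}$, where
\[
h(\theta)=v\theta+\lambda\E\int_0^Z(1-e^{-\theta y})\,dy.
\]
Let $\xi_1,\xi_2$ be exponential with rate $\delta$, independent of each other and of $A$, and set
\[
M\coloneqq A_{\xi_1},\qquad M'\coloneqq A_{\xi_1+\xi_2},\qquad V(z)\coloneqq\PP(M\le z).
\]
Then $M'-M$ is an independent copy of $M$.

\begin{lemma}\label{lem:ladder}
The variable $M$ has the law of $-\inf_tY_t$, so $F(x)=1-V(u)$.
Moreover, the following hold with $\kappa=\delta+\lambda\E[Z]$.
\begin{enumerate}[(a)]
\item If $v=0$, then $M$ has an atom $\delta/\kappa$ at zero and a bounded density $f$ on $(0,\infty)$.
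\item If $v>0$, then $M$ has the bounded density
\[
f(z)=\frac\delta v\,\PP(A_s=z\text{ for some }s<\xi_1),\qquad z>0,
\]
which is continuous on $(0,\infty)$.
\item The law of $M$, in the weak topology, and the value $F(x)$ depend continuously on $(\delta,v,Z)\in(0,\infty)\times[0,\infty)\times L^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A direct computation gives $\log\E[e^{\theta Y_1}]=\theta(\delta+h(\theta))$ and
\begin{equation}\label{eq:laplace}
\E[e^{-\theta M}]=\frac{\delta}{\delta+h(\theta)}.
\end{equation}
The first claim now follows from Lemma \ref{lem:pk}.

The path of $A$ up to $\xi_1$ consists of linear pieces separated by jumps.
Each piece lasts an exponential time with rate $\kappa$ and is, independently, the last one with probability $\delta/\kappa$.
If $\E[Z]>0$, the jumps have the bounded density $\PP(Z>y)/\E[Z]$; otherwise there are none.
This gives (a).

Suppose $v>0$.
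The piece with index $k\ge0$ exists with probability $(1-\delta/\kappa)^k$.
Let $B_k$ be its starting height, given that it exists.
The piece rises by an independent exponential amount with mean $v/\kappa$, so
\[
\PP(A_s=z\text{ for some }s<\xi_1)=\sum_{k\ge0}(1-\delta/\kappa)^k\,\E\big[e^{-\kappa(z-B_k)/v}\bm1_{\{B_k\le z\}}\big].
\]
Summing over the index of the last piece shows that $(\delta/\kappa)(\kappa/v)$ times this series is a density of $M$.
The series is continuous for $z>0$, because $B_0=0$ and the other $B_k$ have no atoms.
This proves (b).
Part (c) follows from \eqref{eq:laplace} and $\PP(M=u)=0$.
\end{proof}

\section{Hidden convexity of ruin probability}\label{sec:convex}
The indicator of ruin is not a convex function of the path, but the truncated variation \eqref{eq:dtv} is.
The following lemma shows that the long-run mean of the latter determines the ruin probability exactly.
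A similar geometric count of crossings is used for Brownian motion in \cite[Section 3]{loch}.

\begin{lemma}\label{lem:rate}
For every risk process $Y$ and $u>0$, we have $\psi_Y(u)<1$ and
\[
\lim_{T\to\infty}\frac{\E[D_T(Y,u)]}{T}=\delta_YO_Y(u).
\]
\end{lemma}

\begin{proof}
Write $\psi,O,\delta$ for $\psi_Y(u),O_Y(u),\delta_Y$.
Let $\overline Y_T$ and $\underline Y_T$ be the supremum and infimum of $Y$ on $[0,T]$, and let $\Pi$ be its L\'evy measure.
For $L>0$, the process $Y_t-\delta t$ is the sum of a square-integrable L\'evy martingale and the compensated sum of the jumps below $-L$.
By Doob's inequality,
\[
\E\sup_{t\le T}|Y_t-\delta t|\le C_L\sqrt T+2T\int_{(-\infty,-L)}|z|\,\Pi(dz).
\]
Since $L$ is arbitrary, the left side is $o(T)$. Hence
\begin{equation}\label{eq:lln}
\E[\overline Y_T]=\delta T+o(T),\qquad\E|\underline Y_T|=o(T).
\end{equation}

Consider the crossing times $\sigma_k,\tau_k$ of $Y$ for a level $y\ge0$.
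If $\sigma_k<\infty$, then $Y_{\sigma_k}\le y$.
Since $Y_t\to\infty$ and there are no upward jumps, $\tau_k$ is then finite and $Y_{\tau_k}=y$.
By the strong Markov property, $\sigma_{k+1}$ is finite with conditional probability $\psi$.
Thus $\PP(\sigma_k<\infty)=\psi^k$.
A c\`adl\`ag path tending to infinity makes only finitely many crossings, so $\psi<1$.
The expected total number of crossings is $\sum_{k\ge1}\psi^k=O$.

For $y\ge0$, the sequence $(\sigma_k-\tau_0)_{k\ge1}$ is independent of $\tau_0$, and its law does not depend on $y$.
Put $O^{(s)}=\sum_{k\ge1}\PP(\sigma_k-\tau_0<s)$, which increases to $O$ as $s\to\infty$.
For $0<s<T$ we obtain
\[
O^{(s)}\,\PP(\overline Y_{T-s}>y)\le\E[n_T(y)]\le O\,\PP(\overline Y_T\ge y),\qquad y\ge0.
\]
For $y<0$, the same renewal argument applies after $\sigma_1$ and gives
\[
0\le\E[n_T(y)]\le(1+O)\PP(\sigma_1\le T)\le(1+O)\PP(\underline Y_T\le y).
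\]
Integrating over $y$ and using Lemma \ref{lem:loch}, we find
\[
O^{(s)}\,\E[\overline Y_{T-s}]\le\E[D_T(Y,u)]\le O\,\E[\overline Y_T]+(1+O)\E|\underline Y_T|.
\]
Divide by $T$, let $T\to\infty$ using \eqref{eq:lln}, and then let $s\to\infty$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $Y,Y^1,Y^2$ be risk processes on one probability space, with arbitrary dependence, such that $Y-Y^1-Y^2$ has nondecreasing paths.
Then, for all $u_1,u_2>0$,
\begin{equation}\label{eq:main}
\delta_YO_Y(u_1+u_2)\le\delta_{Y^1}O_{Y^1}(u_1)+\delta_{Y^2}O_{Y^2}(u_2).
\end{equation}
In particular, $\psi_Y(u_1+u_2)\le\max\{\psi_{Y^1}(u_1),\psi_{Y^2}(u_2)\}$.
\end{theorem}

\begin{proof}
For $s<t$, we have
\[
(Y_s-Y_t-u_1-u_2)_+\le(Y^1_s-Y^1_t-u_1)_++(Y^2_s-Y^2_t-u_2)_+.
\]
Summing along a partition gives $D_T(Y,u_1+u_2)\le D_T(Y^1,u_1)+D_T(Y^2,u_2)$.
Taking expectations and applying Lemma \ref{lem:rate} to each term yields \eqref{eq:main}.
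Since $\delta_Y\ge\delta_{Y^1}+\delta_{Y^2}$, the odds $O_Y(u_1+u_2)$ are at most a weighted average of the other two odds.
\end{proof}

The inequality is sharp.
For compound Poisson portfolios without diffusion, Lemma \ref{lem:ladder}(a) gives $\delta_YO_Y(0+)=\lambda\E[Z]$, which is additive.
So when such portfolios are merged, \eqref{eq:main} becomes an equality as $u_1,u_2\downarrow0$.

For $\alpha\in(0,1)$, the required capital is $\rho_\alpha(Y)\coloneqq\inf\{u>0:\psi_Y(u)\le\alpha\}$.
It is the value-at-risk of the maximal aggregate loss $-\inf_tY_t$.

\begin{corollary}\label{cor:subadd}
If $Y^1$, $Y^2$ and $Y^1+Y^2$ are risk processes, then for every $\alpha\in(0,1)$,
\[
\rho_\alpha(Y^1+Y^2)\le\rho_\alpha(Y^1)+\rho_\alpha(Y^2).
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $u_j>\rho_\alpha(Y^j)$, and let $u_j\downarrow\rho_\alpha(Y^j)$.
\end{proof}

The condition on the sum is automatic if $(Y^1,Y^2)$ is a bivariate L\'evy process.

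We return to problem \eqref{eq:opt} and write $O(x)=F(x)/(1-F(x))$.
Given $x_0,x_1\in\C$, put $x_\beta=(1-\beta)x_0+\beta x_1$.
Quantities belonging to $x_\beta$ carry the subscript $\beta$.

\begin{theorem}\label{thm:convex}
The function $\delta F/(1-F)$ is convex on $\C$.
For $x_0,x_1\in\C$ and $\beta\in(0,1)$,
\begin{equation}\label{eq:average}
O_\beta\le\frac{(1-\beta)\delta_0O_0+\beta\delta_1O_1}{(1-\beta)\delta_0+\beta\delta_1}.
\end{equation}
Consequently, $F(x_\beta)\le\max\{F(x_0),F(x_1)\}$, with strict inequality if $F(x_0)\ne F(x_1)$.
All sets $\{x\in\C:F(x)\le\alpha\}$ are convex, and every local minimizer of \eqref{eq:opt} is a global minimizer.
\end{theorem}

\begin{proof}
By \eqref{eq:surplus} and the concavity of $c$, the process $Y_t(x_\beta)-(1-\beta)Y_t(x_0)-\beta Y_t(x_1)$ is a nonnegative constant times $t$.
Apply Theorem \ref{thm:main} with
\[
(Y^1,u_1)=(1-\beta)(Y(x_0),u),\qquad(Y^2,u_2)=\beta(Y(x_1),u).
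\]
Multiplying a process and its capital by the same positive factor does not change the ruin probability.
Hence
\[
\delta_\beta O_\beta\le(1-\beta)\delta_0O_0+\beta\delta_1O_1.
\]
Together with $\delta_\beta\ge(1-\beta)\delta_0+\beta\delta_1$, this gives \eqref{eq:average}.
Both weights in \eqref{eq:average} are positive, which gives the bound on $F(x_\beta)$.
If $F(x_1)<F(x_0)$, then $F(x_\beta)<F(x_0)$ for arbitrarily small $\beta>0$, so $x_0$ is not a local minimizer.
\end{proof}

In particular, maximizing the mean profit under a ceiling on $F$ means maximizing a concave function over a convex set.

We call a function $\phi$ on an interval \emph{unimodal} if $\phi(\ell)\le\max\{\phi(\ell_0),\phi(\ell_1)\}$ whenever $\ell_0<\ell<\ell_1$, with strict inequality when $\phi(\ell_0)\ne\phi(\ell_1)$.

\begin{corollary}\label{cor:waters}
Let $n=1$, fix $a$, and consider retentions for which $\delta>0$.
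\begin{enumerate}[(a)]
\item For $r(X)=bX$, the ruin probability is unimodal in $b$.
\item For $r(X)=X\wedge\ell$ and $c(r)=c_1-(1+\zeta)\lambda\E[X-r(X)]$, it is unimodal in $\ell$ for $0\le\ell\le\operatorname{ess\,sup}X$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is contained in Theorem \ref{thm:convex}.
For (b), let $\ell_0<\ell<\ell_1$.
The mean of $X\wedge\ell$ is strictly increasing in $\ell$ on the given range.
So for some $\beta\in(0,1)$, the retained claim $\tilde Z=(1-\beta)(X\wedge\ell_0)+\beta(X\wedge\ell_1)$ has the same mean as $Z=X\wedge\ell$.
By Theorem \ref{thm:convex}, it suffices to show that $Z$ gives no larger a ruin probability than $\tilde Z$.

This is the classical stop-loss comparison.
We have $\E[\tilde Z\wedge y]\le\E[Z\wedge y]$, for $y\le\ell$ because $\tilde Z\le X$, and for $y>\ell$ because the means agree.
Hence $\E[(Z-y)_+]\le\E[(\tilde Z-y)_+]$ for all $y\ge0$.
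The two strategies have the same $\delta$ and $v$.
Their subordinators have the same jump rate, and the jumps for $Z$ are stochastically smaller.
Lemma \ref{lem:ladder} completes the proof.
\end{proof}

\section{Derivative of ruin probability and optimal treaty}\label{sec:grad}
For a strategy $x\in\C$ and $y\ge0$, define
\[
q\coloneqq\PP(M\le u<M'),\qquad k^-(y)\coloneqq\PP(u-y<M'\le u),\qquad k^+(y)\coloneqq\PP(u-y\le M'\le u).
\]
The function $k^-$ is nondecreasing and left-continuous, and $k^+(y)=k^-(y+)$.
The two can differ only when $v=0$ and $y=u$.
If $v>0$, let $g\coloneqq(f*f)(u)$ be the density of $M'$ at $u$.
If $v=0$, put $g\coloneqq0$.

The following bounds do not deteriorate as $v\downarrow0$.

\begin{lemma}\label{lem:density}
If $v>0$, then $f(z)\le2V(z)/z$ for all $z>0$, and $g\le8V(u)/u$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:main} with $Y^1=(1-\beta)Y$ and $Y^2=\beta Y$, the function $1/V=1+O_Y$ is convex on $(0,\infty)$.
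Moreover, $V(z)=\delta\,\E\int_0^\infty e^{-\delta s}\bm1_{\{A_s\le z\}}ds$.
The strong Markov property at the first passage of $A$ above $z/2$ therefore gives $V(z)\le2V(z/2)$.
Hence
\[
\frac{f(z)}{V(z)^2}\le\frac2z\Big(\frac1{V(z/2)}-\frac1{V(z)}\Big)\le\frac{2}{zV(z)}.
\]
Finally, $g=2\int_0^{u/2}f(u-z)f(z)\,dz$, and $f(u-z)\le4V(u)/u$ in this integral.
\end{proof}

Sensitivities of ruin probabilities have been obtained from the ladder representation before; see, e.g., \cite{ar}.
The formula below covers arbitrary changes of treaty and needs no density for the claims.

\begin{theorem}\label{thm:deriv}
Let $x_0,x_1\in\C$, and suppose that $\dot\delta\coloneqq\lim_{\beta\downarrow0}(\delta_\beta-\delta_0)/\beta$ is finite.
Put $\dot Z=Z_1-Z_0$ and $\dot v=a_0^\top\Sigma(a_1-a_0)$, where $Z_0,Z_1$ are the amounts of the same claim $X$ retained under $x_0,x_1$.
Then $\dot F\coloneqq\lim_{\beta\downarrow0}(F(x_\beta)-F(x_0))/\beta$ exists, and
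\begin{equation}\label{eq:deriv}
\delta_0\dot F=-q\dot\delta+g\dot v+\lambda\E\big[k^+(Z_0)\dot Z_+-k^-(Z_0)\dot Z_-\big],
\end{equation}
with $q,g,k^\pm$ evaluated at $x_0$.
Moreover,
\begin{equation}\label{eq:global}
\frac{\delta_0\dot F}{1-F(x_0)}\le\frac{\delta_1}{1-F(x_1)}\big(F(x_1)-F(x_0)\big).
\end{equation}
Thus, if $\dot\delta$ is finite for all $x_1\in\C$, then $x_0$ is a global minimizer if and only if $\dot F\ge0$ for all $x_1\in\C$.
\end{theorem}

\begin{proof}
Let $\hat V_\beta=\delta_\beta/(\delta_\beta+h_\beta)$ be the transform \eqref{eq:laplace}.
Elementary algebra gives
\[
\delta_\beta(\hat V_\beta-\hat V_0)=(\delta_\beta-\delta_0)(\hat V_\beta-\hat V_0\hat V_\beta)-(h_\beta-h_0)\hat V_0\hat V_\beta.
\]
Let $K_\beta$ be the distribution function of the sum of independent copies of $M_0$ and $M_\beta$.
Then $K_0$ is the distribution function of $M'$ at $x_0$.
Dividing by $\theta$ and inverting the Laplace transforms, we get
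\begin{equation}\label{eq:difference}
\begin{split}
\delta_\beta\big(F(x_\beta)-F(x_0)\big)={}&-(\delta_\beta-\delta_0)\big(V_\beta(u)-K_\beta(u)\big)+(v_\beta-v_0)K_\beta'(u)\\
&+\lambda\E\int_{Z_0}^{Z_\beta}\big(K_\beta(u)-K_\beta(u-y)\big)\,dy.
\end{split}
\end{equation}
The second term is absent if $v_\beta=v_0$.
Otherwise one of $v_0,v_\beta$ is positive, so $K_\beta$ has a density that is continuous on $(0,\infty)$ by Lemma \ref{lem:ladder}.
Inversion gives \eqref{eq:difference} for almost every $u>0$.
All terms are continuous in $u>0$, so it holds for every $u>0$.

We divide \eqref{eq:difference} by $\beta$ and let $\beta\downarrow0$.
By Lemma \ref{lem:ladder}(c), $M_\beta\to M_0$ in law, so the first term tends to $-q\dot\delta$.

Consider the second term.
If $v_0>0$, then $K'_\beta(u)=\E[f_0(u-M_\beta)]$, where $f_0$ is extended by zero to $(-\infty,0]$.
This tends to $g$, because $f_0$ is bounded and continuous away from zero and $\PP(M_0=u)=0$.
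If $v_0=0$, then $\Sigma a_0=0$ and $v_\beta=\beta^2v_1$.
When $v_1>0$, splitting the convolution at $u/2$ and using Lemma \ref{lem:density} gives $K'_\beta(u)\le4/u+\sup f_0$.
In all cases the second term tends to $g\dot v$.

The third term, divided by $\beta$, equals
\[
\lambda\E\Big[\dot Z\int_0^1\big(K_\beta(u)-K_\beta(u-Z_0-s\beta\dot Z)\big)\,ds\Big].
\]
Fix $s\in(0,1]$.
If $K_0$ is continuous at $u-Z_0$, the inner integrand tends to $k^+(Z_0)=k^-(Z_0)$.
The only other case is $v_0=0$ and $Z_0=u$.
If then $\dot Z>0$, the integrand equals $K_\beta(u)$, which tends to $k^+(u)$.
If $\dot Z<0$, put $z=s|\dot Z|$.
Weak convergence gives $\limsup K_\beta(\beta z)\le K_0(0)$.
Considering only paths without jumps gives
\[
K_\beta(\beta z)\ge V_0(0)\,\frac{\delta_\beta}{\kappa_\beta}\big(1-e^{-\kappa_\beta\beta z/v_\beta}\big)\longrightarrow V_0(0)^2=K_0(0).
\]
Here we used $v_\beta=\beta^2v_1$, and the exponential is read as zero if $v_1=0$.
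So the integrand tends to $K_0(u)-K_0(0)=k^-(u)$.
Dominated convergence proves \eqref{eq:deriv}.

Finally, subtract $O_0$ from both sides of \eqref{eq:average}, divide by $\beta$, and let $\beta\downarrow0$.
This gives
\[
\frac{\dot F}{(1-F(x_0))^2}\le\frac{\delta_1}{\delta_0}(O_1-O_0)=\frac{\delta_1}{\delta_0}\cdot\frac{F(x_1)-F(x_0)}{(1-F(x_0))(1-F(x_1))},
\]
which is \eqref{eq:global}.
The last assertion follows at once.
\end{proof}

We apply this to all treaties on one line, priced by the mean-variance principle
\begin{equation}\label{eq:mv}
c(r)=c_1-\lambda\E\Big[(1+\zeta)(X-r(X))+\frac\eta2(X-r(X))^2\Big],\qquad\zeta\ge0,\quad\eta>0.
\end{equation}

\begin{theorem}\label{thm:treaty}
Let $n=1$ and $\E[X^2]<\infty$, and let $c$ be given by \eqref{eq:mv}.
Suppose that $c_1>\lambda\E[X]$, that full reinsurance is unaffordable, i.e., $c(0)<0$, and that $\Sigma$ is positive definite or $m=0$.
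Let $\C$ consist of all strategies with $\delta>0$.
Then \eqref{eq:opt} has a solution.
A strategy $x=(r,a)\in\C$ is a solution if and only if
\begin{equation}\label{eq:treaty}
g\Sigma a=q\mu\qquad\text{and}\qquad r(X)=\max\Big\{y\in[0,X]:\frac{k^-(y)}{q}\le\zeta+\eta(X-y)\Big\}\quad\text{a.s.},
\end{equation}
where $q,g,k^-$ are evaluated at $x$.
For such a treaty, the retained and ceded amounts are both nondecreasing in the claim, and the ceded amount is at most $1/(q\eta)$.
\end{theorem}

\begin{proof}
Regard strategies as points $(Z,a)$ of $L^2(\sigma(X))\times\R^m$.
The set $\C$ contains $(X,0)$, so $\inf F<1$.
Fix $\alpha\in(\inf F,1)$.
On the set $\{F\le\alpha\}$, Markov's inequality and \eqref{eq:laplace} give $1-\alpha\le e\delta/(\delta+h(1/u))$.
Therefore
\[
\frac vu\le h(1/u)\le\frac{e\delta}{1-\alpha}\le\frac{e(c_1+\|\mu\|\|a\|)}{1-\alpha}.
\]
It follows that $a$ is bounded on this set.
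Also, $\delta$ is bounded away from zero there.
Indeed, $\delta\to0$ would force $h(1/u)\to0$, hence $a\to0$ and $Z\to0$ in probability.
As $Z\le X$, this would give $\delta\to c(0)<0$.
By Lemma \ref{lem:ladder}(c) and Theorem \ref{thm:convex}, the set $\{F\le\alpha\}$ is therefore bounded, closed and convex, and so weakly compact.
Intersecting these sets as $\alpha\downarrow\inf F$ produces a minimizer.

Since $c(0)<0$, the subordinator $A$ is not identically zero for any $x\in\C$.
Its passage time $\tau$ above $u$ is thus positive and finite, and $q=\E[\delta\tau e^{-\delta\tau}]>0$.
The function $\delta$ is continuous, so a sufficiently short step from $x$ towards any strategy stays in $\C$.
With $p=q(\zeta+\eta(X-Z))$, formula \eqref{eq:deriv} for the direction $(\dot Z,\dot a)$ becomes
\[
\delta\dot F=(g\Sigma a-q\mu)^\top\dot a+\lambda\E\big[(k^+(Z)-p)\dot Z_+-(k^-(Z)-p)\dot Z_-\big].
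\]
By Theorem \ref{thm:deriv}, $x$ is optimal if and only if $g\Sigma a=q\mu$ and, almost surely,
\[
k^+(Z)\ge p\ \text{ on }\{Z<X\},\qquad k^-(Z)\le p\ \text{ on }\{Z>0\}.
\]
The function $y\mapsto k^-(y)-q(\zeta+\eta(X-y))$ is strictly increasing, left-continuous and nonpositive at zero.
The two inequalities therefore say that $Z$ is the largest point of $[0,X]$ at which it is nonpositive.
This is \eqref{eq:treaty}.

The set in \eqref{eq:treaty} grows with $X$, so the retained amount is nondecreasing.
Extend $k^-$ by zero to negative arguments.
Then the ceded amount is $\min\{w\ge0:k^-(X-w)\le q(\zeta+\eta w)\}$.
This is nondecreasing in $X$, and it is at most $1/(q\eta)$ because $k^-\le1$.
\end{proof}

The treaty that maximizes the adjustment coefficient has the form \eqref{eq:treaty} with $e^{Ry}-1$ in place of $k^-(y)/q$ \cite[Theorem 4.1]{lly}.
Its ceded amount tends to infinity with the claim.
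For unbounded claims it is therefore never a solution of the problem in Theorem \ref{thm:treaty}, whatever the initial capital.

\section{Global convergence of stochastic projected gradient method}\label{sec:sgd}
We now consider finitely many decision variables.

\begin{assumption}\label{ass:sgd}
~
\begin{enumerate}[(a)]
\item The treaties are $r^{(j)}(X)=b_jX^{(j)}$, so that $x=(b,a)$ and $Z=b^\top X$.
The set $\C\subset[0,1]^n\times\R^m$ is nonempty, compact and convex, and $\delta>0$ on $\C$.
\item The concave function $c$ is continuously differentiable in $b$, and $\E\|X\|^2<\infty$.
\end{enumerate}
\end{assumption}

The coordinates of $X$ may be layers of one claim, so piecewise linear treaties with prescribed knots are included.

To estimate the gradient at $x$, draw $(A,\xi_1,\xi_2)$ \emph{conditionally on} $M\le u$, and draw an independent claim vector $X$.
Let $H$ be the event that $A_s=u$ for some $s\in(\xi_1,\xi_1+\xi_2)$.
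Set
\begin{equation}\label{eq:estimator}
G(x)\coloneqq-\nabla\delta(x)\bm1_{\{M'>u\}}+\frac{\delta(x)}{v(x)}\nabla v(x)\bm1_H+\lambda\begin{pmatrix}X\\0\end{pmatrix}\bm1_{\{M'\le u\le M'+b^\top X\}},
\end{equation}
where the middle term is zero if $v(x)=0$.

This vector can be simulated exactly, given $\E[\bar X]$ and samplers for $X$ and for the size-biased law $\bar X\,d\PP/\E[\bar X]$.
To generate the jumps of $A$, propose size-biased vectors $\tilde X$ at rate $\lambda\E[\bar X]$.
For each, draw $y$ uniformly on $(0,\sum_j\tilde X^{(j)})$, and keep the jump $y$ if $y<b^\top\tilde X$.
The kept jumps have intensity $\lambda\PP(Z>y)\,dy$.
The condition $M\le u$ is imposed by rejection, with $1/(1-F(x))$ trials on average.
By Wald's identity, the expected number of proposals is at most $2\lambda\E[\bar X]/\{\delta(x)(1-F(x))\}$.
These costs are bounded on $\C$, because $\delta$ and $1-F$ are continuous and positive.

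\begin{proposition}\label{prop:estimator}
Under Assumption \ref{ass:sgd}, for all $x,x'\in\C$,
\begin{equation}\label{eq:aim}
\big\langle\E[G(x)],x-x'\big\rangle\ge\frac{\delta(x')}{1-F(x')}\big(F(x)-F(x')\big),
\end{equation}
and
\begin{equation}\label{eq:moment}
\E\|G(x)\|^2\le\Gamma^2\coloneqq\lambda^2\E\|X\|^2+\max_{\C}\Big(2\|\nabla\delta\|^2+\frac{32\|\Sigma\|\delta}{u}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Suppose first that $v>0$.
Then $H\subset\{M\le u<M'\}$.
Under the unconditioned law, Lemma \ref{lem:ladder}(b) applied after time $\xi_1$ gives
\[
\PP(H)=\frac v\delta\,\E\big[f(u-M)\bm1_{\{M<u\}}\big]=\frac{vg}\delta.
\]
Since $\PP(M\le u)=1-F(x)$, we obtain for every $v\ge0$ that
\[
(1-F(x))\,\E[G(x)]=-q\nabla\delta+g\nabla v+\lambda\E\Big[k^+(Z)\begin{pmatrix}X\\0\end{pmatrix}\Big].
\]
Take the inner product with $x'-x$ and compare with \eqref{eq:deriv} for $(x_0,x_1)=(x,x')$.
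Because $k^-\le k^+$,
\begin{equation}\label{eq:unbiased}
\big\langle\E[G(x)],x'-x\big\rangle\le\frac{\delta(x)\dot F}{1-F(x)}.
\end{equation}
Now \eqref{eq:aim} follows from \eqref{eq:global}.

The first two terms of \eqref{eq:estimator} vanish on $\{M'\le u\}$, and the third vanishes on $\{M'>u\}$.
For $v>0$, we therefore have
\[
\E\|G(x)\|^2\le\lambda^2\E\|X\|^2+2\|\nabla\delta\|^2+\frac{2\delta^2\|\nabla v\|^2}{v^2}\cdot\frac{vg}{\delta V(u)}.
\]
The last term is at most $32\|\Sigma\|\delta/u$, by Lemma \ref{lem:density} and $\|\nabla v\|^2=\|\Sigma a\|^2\le2\|\Sigma\|v$.
For $v=0$ that term is absent.
\end{proof}

If $v>0$ or $\PP(Z=u)=0$, then \eqref{eq:unbiased} is an equality, and $G(x)$ is unbiased for a positive multiple of $\nabla F(x)$.
At other points $F$ may have a kink, but \eqref{eq:aim} still holds.

\begin{algorithm}[H]
\caption{Stochastic projected gradient method for \eqref{eq:opt}}\label{alg}
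\begin{algorithmic}
\STATE {\bfseries Input:} $x_0\in\C$ and deterministic stepsizes $\gamma_k>0$.
\FOR{$k=0,1,2,\dots$}
\STATE Draw $G_k$ from the law of $G(x_k)$, using fresh randomness.
\STATE Set $x_{k+1}=\proj_\C(x_k-\gamma_kG_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Once \eqref{eq:aim} is known, the standard analysis for convex objectives applies, as it does for the weakly quasi-convex functions of Hardt, Ma and Recht \cite{hmr}.

\begin{theorem}\label{thm:sgd}
Suppose that Assumption \ref{ass:sgd} holds.
Let $x^*$ be a global minimizer of \eqref{eq:opt}, let $F^*=F(x^*)$, and let $\Delta>0$ bound the diameter of $\C$.
The iterates of Algorithm \ref{alg} have the following properties.
\begin{enumerate}[(a)]
\item If $\gamma_k=\Delta/(\Gamma\sqrt N)$ and $\hat x_N$ is chosen uniformly from $x_0,\dots,x_{N-1}$, then
\[
\E[F(\hat x_N)]-F^*\le\frac{\Delta\Gamma}{\delta(x^*)\sqrt N}.
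\]
\item If $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$, then $x_k$ converges almost surely to a global minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
A minimizer exists because $F$ is continuous and $\C$ is compact.
Let $\mathcal F_k=\sigma(x_0,\dots,x_k)$.
The projection is nonexpansive, so Proposition \ref{prop:estimator} gives
\begin{equation}\label{eq:descent}
\E\big[\|x_{k+1}-x^*\|^2\mid\mathcal F_k\big]\le\|x_k-x^*\|^2-2\gamma_k\delta(x^*)\big(F(x_k)-F^*\big)+\gamma_k^2\Gamma^2.
\end{equation}
Taking expectations and summing, we obtain
\[
2\delta(x^*)\sum_{k=0}^{N-1}\gamma_k\E[F(x_k)-F^*]\le\Delta^2+\Gamma^2\sum_{k=0}^{N-1}\gamma_k^2.
\]
This proves (a).

Under the conditions of (b), the same bound gives $\sum_k\gamma_k(F(x_k)-F^*)<\infty$ almost surely.
Hence $\liminf F(x_k)=F^*$, and a subsequence of $(x_k)$ converges to a minimizer $\bar x$.
By \eqref{eq:descent}, $\|x_k-x^*\|^2+\Gamma^2\sum_{j\ge k}\gamma_j^2$ is a nonnegative supermartingale, so $\|x_k-x^*\|$ converges almost surely.
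This holds simultaneously for a countable dense set of minimizers $x^*$, and thus for all minimizers.
Taking $x^*=\bar x$ shows that $x_k\to\bar x$.
\end{proof}

The result also gives an approximate global guarantee for the finite-time probability \eqref{eq:finite}, denoted by $F_T(x)$, when the horizon is long.

\begin{corollary}\label{cor:finite}
In the setting of Theorem \ref{thm:sgd}(a), for every $T>0$,
\[
\E[F_T(\hat x_N)]-\inf_\C F_T\le\frac{\Delta\Gamma}{\delta(x^*)\sqrt N}+\frac1T\max_\C\frac{2v+\lambda\E[Z^2]}{\delta^2}.
\]
\end{corollary}

\begin{proof}
The process $Y_t/t$ is a reverse martingale with mean $\delta$ and variance $(2v+\lambda\E[Z^2])/t$.
By Doob's inequality,
\[
0\le F-F_T\le\PP\Big(\sup_{t\ge T}|Y_t/t-\delta|\ge\delta\Big)\le\frac{2v+\lambda\E[Z^2]}{\delta^2T}.
\]
Combine this with Theorem \ref{thm:sgd}(a).
\end{proof}

\section{Counterexamples}\label{sec:examples}
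Let $N^1$ and $N^2$ be independent Poisson processes with intensities $1$ and $2$.
They count unit claims in two lines, of which the insurer keeps the shares $b$ and $1-b$, with $b\in[0,1]$.

\subsection{Finite horizon}
Take
\[
U_t(b)=u+3t-bN^1_t-(1-b)N^2_t,\qquad u+3T<\tfrac12.
\]
This is a case of \eqref{eq:surplus}, so the ultimate ruin probability is unimodal in $b$.
On the other hand, a retained claim of size at least $1/2$ before $T$ makes the surplus negative until $T$.
Hence both \eqref{eq:finite} and \eqref{eq:terminal} take the values
\[
1-e^{-2T},\qquad1-e^{-3T},\qquad1-e^{-T}
\]
at $b=0,\frac12,1$, respectively, and both are at least $1-e^{-2T}$ on $[0,\frac12]$.
Neither criterion is quasi-convex, and $b=0$ is a local minimizer that is not global.

\subsection{Upward jumps}
Keep $u<1/2$, and replace the premium $3t$ by $LN^0_t$, where $N^0$ is another independent Poisson process with intensity $1$.
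For $b\in\{0,\frac12,1\}$, any retained claim before the first premium payment causes ruin.
Ruin after that payment requires $\sup_t(N^1_t+N^2_t)/\max\{N^0_t,1\}>L$.
This supremum is almost surely finite.
As $L\to\infty$, the ultimate ruin probabilities at $b=0,\frac12,1$ therefore tend to $\frac23,\frac34,\frac12$.
So quasi-convexity fails for large $L$.

\section{Concluding Remarks}\label{sec:conclusion}
In the model \eqref{eq:surplus}, the ultimate ruin probability has the quasi-convexity that made the Lundberg bound an attractive objective.
It can be minimized globally, including for heavy-tailed claims that have no adjustment coefficient.
Of the criteria \eqref{eq:ultimate}--\eqref{eq:terminal}, it is the only one with this property for all claim distributions.

The proof uses the fact that the surplus restarts with the same law at each upward passage of a level.
It does not cover interest, inflation, buy-and-hold portfolios or renewal arrivals.
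In particular, we have not solved the finite-time problem posed in \cite{oy} for their model.
Section \ref{sec:examples} shows that, for short horizons and several lines, further assumptions are needed to exclude non-global local minima.

\end{document}
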